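# A Sharp Equivalence between Covariate Adjusted Precision Matrix Estimation and Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that covariate adjusted precision matrix estimation is a Gaussian denoising problem. With $m$ responses, $d$ covariates and $n\ge C(d+m)$ samples, the data can be converted into the two unknown matrices plus white Gaussian noise, and such observations can be converted back into data. Both conversions use no structural prior, run in polynomial time, and have exponentially small total variation error. Their noise levels match the limits set by the Fisher information up to a factor $1\pm\varepsilon$. Upper bounds, lower bounds and efficient algorithms therefore transfer for every prior and every bounded loss. A sample size linear in $m$ is necessary, whereas the normal approximation of the Wishart distribution needs $n\gg m^3$. The proof rests on a harmonic polynomial that couples a real symmetric matrix to a quaternionic one.

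## I. Introduction

Consider the multivariate linear regression model
$$Y=X\Gamma_\star+E, \tag{1}$$
where $X\in\mathbb R^{n\times d}$, $\Gamma_\star\in\mathbb R^{d\times m}$, and the rows of $E$ are independent $N(0,\Sigma_\star)$ vectors. Covariate adjusted precision matrix estimation asks for both $\Gamma_\star$ and $\Omega_\star=\Sigma_\star^{-1}$.

Most of the theory concerns sparse parameters. Penalized likelihood is studied in [2], [3], two-stage procedures in [4], [5], and alternating hard thresholding in [6]. Lv, Cui and Liu [1] consider general convex priors. They bound the error of alternating projected gradient descent by $C(\omega_\Gamma+\omega_\Omega)/\sqrt n$, where $\omega_\Gamma,\omega_\Omega$ are the Gaussian widths of the descent cones. Including initialization, their guarantee needs $n\gtrsim(m+\omega_\Gamma+\omega_\Omega)^2$.

The same error results from projecting onto the priors in the denoising model
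$$Z_\Gamma=\Gamma_\star+\sigma_\Gamma G_1,\qquad Z_\Omega=\Omega_\star+\sigma_\Omega G_2, \tag{2}$$
with independent standard Gaussian matrices $G_1,G_2$ and noise levels of order $n^{-1/2}$. Model (2) is much better understood than (1). For instance, its minimax rate is known for every bounded convex prior [7]. This raises a question: does the agreement belong to one algorithm and one loss, or are (1) and (2) the same statistical problem?

Le Cam's comparison of experiments [8] makes the question precise. Equivalence with white noise is known for smooth regression functions, densities and spectral densities [9]–[11]. For an unstructured covariance matrix, the direct route is to approximate a Wishart matrix by a Gaussian one in total variation. This works only when $n\gg m^3$ [12], [13]. Reductions below that scale have been constructed for sparse rank-one signals by Brennan and Bresler [14] and by Bresler and Harbuzova [15].

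We answer the question for all priors at once.

1. For $n\ge C(d+m)$, each of (1) and (2) can be simulated from the other, with sharp noise levels.
2. A sample size of order $m$ is necessary.
3. If the design covariance is known and $\|\Gamma_\star\|$ is bounded, a reduction to denoising holds for $n\ge Cm$ and arbitrary $d$. It gives the Gaussian width rates for arbitrary closed priors, with no condition relating $n$ to the widths.

## II. Model and Algorithm

Let $\mathbb S^m$ be the space of real symmetric matrices with the Frobenius inner product. The symbols $G$ and $G_2$ denote standard Gaussian elements of $\mathbb S^m$, and $G_1\in\mathbb R^{d\times m}$ has independent $N(0,1)$ entries. We write $\|\cdot\|$ for the operator norm.

The main difficulty is already present without covariates, when the data are independent vectors $y_i\sim N(0,\Omega_\star^{-1})$. For $A\in\mathbb S^m$ and $q\in\mathbb R^k$, define
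$$w(A,q)=\mathbf 1\{q_1<\dots<q_k<\lambda_{\min}(A)\}\;e^{-k\|q\|_2^2}\prod_{j<l}(q_l-q_j)^4\prod_{l=1}^k\det(A-q_lI).$$
This function is log-concave in $(A,q)$. Each of our two algorithms draws one sample from a log-concave density built from it.

> **Algorithm 1: From samples to a noisy precision matrix**
>
> **Input:** $y_1,\dots,y_n$, where $n=2k+m+1$.
> 1. Set $S=\frac1{2k}\sum_i y_iy_i^T$.
> 2. Draw $(A,q)$ with density proportional to $e^{-k\|A-S\|_F^2/2}\,w(A,q)$.
>
> **Output:** $A-S$.

> **Algorithm 2: From a noisy precision matrix to samples**
>
> **Input:** $Z\in\mathbb S^m$ and an integer $k\ge m$.
> 1. Draw $(S,q)$, with $S\succ0$, with density proportional to $\det(S)^{k-(m+1)/2}e^{-k\|Z+S\|_F^2/2}\,w(Z+S,q)$.
> 2. Draw $O\in\mathbb R^{2k\times m}$ uniformly among matrices with orthonormal columns.
>
> **Output:** the rows of $\sqrt{2k}\,OS^{1/2}$.

Algorithm 1 is normalized for $\Omega_\star\prec I$ and Algorithm 2 for $\Omega_\star\succ I$. In both, the noisy precision matrix is $\Omega_\star+G/\sqrt k$. Rescaling covers the general case.

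## III. Main Theory

### A. Equivalence with Gaussian denoising

We use the two assumptions of [1].

**Assumption 1.** $\nu_{\min}I\preceq\Omega_\star\preceq\nu_{\max}I$, with $\nu_{\min}>0$.

**Assumption 2.** $X$ is independent of $E$ and has independent $N(0,\Sigma_X)$ rows, where $\tau_{\min}I\preceq\Sigma_X\preceq\tau_{\max}I$ and $\tau_{\min}>0$.

The positive constants $C,c$ may change from line to line. They never depend on $n,d,m$.

**Definition 1 (Simulation).** An observation $U$ *simulates* an observation $V$ if one randomized map sends $U$ to within total variation distance $Ce^{-cn}$ of $V$, for every admissible value of the unknown parameters. The map may use the bounds in the assumptions. It must run in time polynomial in $n$ and $d$ in the real-number model of computation.

**Theorem 1 (Precision matrices).** *Fix $\varepsilon\in(0,1)$ and let Assumption 1 hold. There are constants $C,c$, depending only on $\varepsilon$, such that for $n\ge Cm$:*

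*(a) $n$ independent $N(0,\Omega_\star^{-1})$ vectors simulate $\Omega_\star+\sigma G$ with $\sigma^2=(1+\varepsilon)\,2\nu_{\max}^2/n$.*

*(b) $\Omega_\star+\sigma G$ with $\sigma^2=(1-\varepsilon)\,2\nu_{\min}^2/n$ simulates $n$ independent $N(0,\Omega_\star^{-1})$ vectors.*

*The error bound in (a) uses only $0\prec\Omega_\star\preceq\nu_{\max}I$.*

**Theorem 2 (Covariate adjustment).** *Fix $\varepsilon\in(0,1)$, let Assumptions 1 and 2 hold, and let $\Gamma_\star$ be arbitrary. There are constants $C,c$, depending only on $\varepsilon$ and $\nu_{\max}/\nu_{\min}$, such that for $n\ge C(d+m)$:*

*(a) $(X,Y)$ simulates (2) with*
$$\sigma_\Gamma^2=\frac{1+\varepsilon}{n\tau_{\min}\nu_{\min}},\qquad \sigma_\Omega^2=\frac{2(1+\varepsilon)\nu_{\max}^2}{n}. \tag{3}$$

*(b) $X$ and an independent observation from (2) simulate $(X,Y)$ when*
$$\sigma_\Gamma^2=\frac{1-\varepsilon}{n\tau_{\max}\nu_{\max}},\qquad \sigma_\Omega^2=\frac{2(1-\varepsilon)\nu_{\min}^2}{n}. \tag{4}$$

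**Corollary 1 (Every prior and loss).** *In the setting of Theorem 2, fix $\Sigma_X$, any set of admissible pairs $(\Gamma_\star,\Omega_\star)$, and any loss with values in $[0,1]$. Let $R$ be the minimax risk in (1). Let $R_+$ and $R_-$ be the minimax risks in (2) at the noise levels (3) and (4). Then*
$$R_--Ce^{-cn}\le R\le R_++Ce^{-cn}.$$
*The same holds for Bayes risks. Each procedure transfers with polynomial additional running time.*

*Proof.* Compose the procedure with the corresponding simulation. For the lower bound, draw $X$ first. ∎

**Remark 1 (Sharpness).** When $\nu_{\min}<\nu_{\max}$, none of the four leading constants in (3) and (4) can be improved. For diagonal $\Omega_\star$, the Fisher information is $n/(2\Omega_{11}^2)$ for $\Omega_{11}$ and $n(\Sigma_X)_{11}\Omega_{11}$ for $\Gamma_{11}$. These numbers determine the limiting total variation distance between hypotheses at distance $n^{-1/2}$, and a randomized map cannot increase that distance.

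The levels (3) and (4) meet when the eigenvalue ratios tend to one. Sharp thresholds then transfer as well as rates.

**Remark 2 (Comparison with [12]–[15]).** Giving up an arbitrarily small fraction of the Fisher information lowers the required sample size from $m^3$ to $m$. No sparsity or low rank is needed. For example, take $\Sigma_\star=I+\theta vv^T$ with $\theta\to0$ and $n/m\to\infty$. Theorem 1 gives polynomial-time reductions in both directions between this model and the spiked Wigner model $(1+o(1))\theta\sqrt{n/2}\;vv^T+G$, for every prior on the unit vector $v$.

**Remark 3 (Technique).** The noisy inverse of a sample covariance matrix is not Gaussian. The auxiliary variables $q$ correct its whole distribution at once, because $\prod_l\det(A-q_lI)$ is harmonic when the $q_l$ are the eigenvalues of a quaternionic matrix. This is an infinitesimal form of a known duality between the orthogonal and symplectic ensembles; see Desrosiers [17]. We stop the resulting martingale when the two spectra meet, and bound the simulation error by the probability of such a meeting. Part (b) also approximates a signed deconvolution kernel by a Markov kernel, an idea used for scalar families in [16].

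The sample size in Theorem 1 has the right order.

**Theorem 3 (Necessity).** *Let $\nu_{\min}<\nu_{\max}$. There is $c>0$, depending only on these numbers, with the following property. If $n\le cm$ and $\sigma\le c\sqrt m/n$, then every randomized map of $n$ independent $N(0,\Omega_\star^{-1})$ vectors is at total variation distance at least $1/2$ from $\Omega_\star+\sigma G$, for some $\Omega_\star$ satisfying Assumption 1.*

Thus a noise level of order $n^{-1/2}$ requires $n\gtrsim m$, even with $\Gamma_\star=0$ known and unlimited computation.

### B. Extension to arbitrarily many covariates

In this subsection $\Sigma_X$ is known and $\|\Gamma_\star\|\le b$. The constants may depend on $b$ and on the bounds in Assumptions 1 and 2. Write $\Sigma_Y=\Sigma_\star+\Gamma_\star^T\Sigma_X\Gamma_\star$.

**Theorem 4 (Arbitrary $d$).** *If $n\ge Cm$, then for every $d$ the data $(X,Y)$ simulate*
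$$\big(\Gamma_\star+CG_1/\sqrt n,\ \ \Sigma_Y+CG_2/\sqrt n\big).$$

Let $\mathcal K_\Gamma\ni\Gamma_\star$ and $\mathcal K_\Omega\ni\Omega_\star$ be closed sets, not necessarily convex. Put $\omega_\Gamma=\mathbb E\sup_V\langle G_1,V\rangle$, where $V$ ranges over nonnegative multiples of elements of $\mathcal K_\Gamma-\Gamma_\star$ with $\|V\|_F\le1$. Define $\omega_\Omega$ in the same way.

**Corollary 2 (General structural priors).** *If $n\ge Cm$, there is an estimator, using one projection onto each prior, such that for every $u>0$, with probability at least $1-2e^{-u^2}-Ce^{-cn}$,*
$$\|\hat\Gamma-\Gamma_\star\|_F\le C\frac{\omega_\Gamma+u}{\sqrt n},\qquad \|\hat\Omega-\Omega_\star\|_F\le C\frac{\omega_\Omega+u}{\sqrt n}+C\frac{(\omega_\Gamma+u)^2}{n}.$$

**Remark 4 (Comparison with [1]).** The sample requirement falls from $(m+\omega_\Gamma+\omega_\Omega)^2$ to $m$, and the regression error affects $\hat\Omega$ only at second order. Unlike [1], this corollary uses knowledge of $\Sigma_X$ and a bound on $\|\Gamma_\star\|$. When $n\ge C(d+m)$, Theorem 2 removes both conditions and the second-order term.

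## IV. Discussion

Once $n\ge C(d+m)$, the statistical and computational limits of covariate adjusted precision matrix estimation are those of Gaussian denoising, whatever the prior. When $n\ll m$, structured matrices may still be estimable, as in [4], but Theorem 3 shows that no prior-free reduction at noise level $n^{-1/2}$ exists. For $d\gg n$ we have proved only the reduction from data to denoising. We have not optimized the dependence on $\varepsilon$ or the degree of the polynomial running time.

---

# Supplementary

We drop the subscript $\star$ in the proofs.

## V. Preliminaries

Let $\mathbb H_k$ be the real vector space of $k\times k$ quaternionic Hermitian matrices. An element $Q$ has real eigenvalues $q_1\le\dots\le q_k$, and we use the Euclidean norm $\|q\|_2$. Let $(B_t)$ and $(Q_t)$, $0\le t\le1$, be independent Brownian motions on $\mathbb S^m$ and $\mathbb H_k$, started at zero, with variances $t/k$ and $t/(2k)$ per orthonormal coordinate. Denote their laws by $\mathbb W_B$ and $\mathbb W_Q$.

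We use these standard facts [18]. The ordered eigenvalues of $Q_1$ have density proportional to $e^{-k\|q\|_2^2}\prod_{j<l}(q_l-q_j)^4$. As $k\to\infty$, their empirical distribution tends to the semicircle law on $[-2,2]$, and $q_k\to2$, in probability. On symmetric functions of the eigenvalues, the Laplacian of $\mathbb H_k$ is
$$\Delta_Q=\sum_l\partial_l^2+4\sum_{j<l}\frac{\partial_j-\partial_l}{q_j-q_l}. \tag{5}$$
Doob's inequality and Gaussian concentration give, for fixed $\eta>0$ and $k\ge Cm$,
$$\mathbb P\Big(\sup_t\|B_t\|>\eta\Big)\le Ce^{-ck}. \tag{6}$$

**Lemma 1** (Hargé [19], Caffarelli [20]). *Let $\gamma$ be a centered isotropic Gaussian measure. Let $\mu$ be a probability measure with mean $\bar x$ and a log-concave density with respect to $\gamma$. Then $\int g(x-\bar x)\,d\mu\le\int g\,d\gamma$ for every convex $g$, and $\mu$ is the image of $\gamma$ under a $1$-Lipschitz map.*

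Define
$$F(A,Q)=\prod_{l=1}^k\det(A-q_lI),\qquad F_+(A,Q)=F(A,Q)\,\mathbf 1\{A\succ q_kI\},$$
and $\det_+A=\mathbf 1\{A\succ0\}\det A$. For a path $(A_t)$ in $\mathbb S^m$, let $\mathcal N$ be the event of no collision:
$$\mathcal N=\{\lambda_{\min}(A_t)>\lambda_{\max}(Q_t)\text{ for all }t\in[0,1]\}.$$

The next two lemmas are the core of the analysis. They are proved in Section IX.

**Lemma 2.** *For $A_0\in\mathbb S^m$ and $A_t=A_0+B_t$,*
$$\mathbb E F(A_1,Q_1)=(\det A_0)^k,\qquad \mathbb E\big[F(A_1,Q_1)\mathbf 1_{\mathcal N}\big]=(\det\nolimits_+A_0)^k. \tag{7}$$

**Lemma 3.** *Fix $z>1$ and $\eta>0$. Let $(A,(Q_t))$ have density, with respect to $dA\otimes\mathbb W_Q$, proportional to one of the following:*

*(i) $e^{-k\langle\Omega,A\rangle}F_+(A,Q_1)$, where $0\prec\Omega\preceq I/z$;*

*(ii) $\det_+(A-Z)^{k-(m+1)/2}\,e^{-k\|A\|_F^2/2}\,|F(A,Q_1)|$, where $Z\succeq zI$.*

*If $k\ge Cm$, then with probability at least $1-Ce^{-ck}$,*
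$$\lambda_{\min}(A)\ge z+1/z-\eta,\qquad \lambda_{\max}(Q_t)\le2\sqrt t+\eta\quad\text{for all }t\in[0,1].$$
*The constants depend only on $z$ and $\eta$.*

## VI. Analysis of Algorithms 1 and 2 (Proof of Theorem 1)

Fix $z>1$, put $\eta=(z-1)^2/(5z)$, and let $k\ge Cm$. Both directions use the inequality
$$z+t/z-2\sqrt t=(z-\sqrt t)^2/z\ge5\eta,\qquad 0\le t\le1. \tag{8}$$

### A. Analysis of Algorithm 1

Suppose $0\prec\Omega\preceq I/z$. Since $n=2k+m+1$, the matrix $S$ in Algorithm 1 has the Wishart density
$$\text{const}\cdot(\det\nolimits_+S)^k\,e^{-k\langle\Omega,S\rangle}. \tag{9}$$

Let $\mu$ be the probability measure on $(S,B,Q)$ proportional to
$$e^{-k\langle\Omega,S\rangle}F_+(S+B_1,Q_1)\,dS\,d\mathbb W_B\,d\mathbb W_Q.$$
Here $S$ ranges over all of $\mathbb S^m$. The total mass is finite by Step 1 of Section IX-B. Substituting $A=S+B_1$ turns this measure into the product
$$\big[e^{-k\langle\Omega,A\rangle}F_+(A,Q_1)\,dA\,d\mathbb W_Q\big]\otimes\big[e^{k\langle\Omega,B_1\rangle}\,d\mathbb W_B\big]. \tag{10}$$

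The measure $\mu$ has three properties.

1. By the Cameron–Martin formula, $B_t=t\Omega+B'_t$, where $B'\sim\mathbb W_B$ is independent of $(A,Q)$. Hence $A-S$ has exactly the law of $\Omega+G/\sqrt k$.
2. Given $S$, the matrix $A$ and the eigenvalues of $Q_1$ have the density sampled by Algorithm 1.
3. Put $A_t=S+B_t$. By (7), the law of $S$ given $\mathcal N$ is exactly (9).

By property 3, the law (9) is within $\mu(\mathcal N^c)$ of the $S$-marginal of $\mu$. By properties 1 and 2, the output of Algorithm 1 is therefore within $\mu(\mathcal N^c)$ of $\Omega+G/\sqrt k$.

To bound this probability, write $A_t=A-(1-t)\Omega-(B_1'-B_t')$. Lemma 3(i) and (6) give, with probability at least $1-Ce^{-ck}$ and for all $t$,
$$\lambda_{\min}(A_t)\ge z+t/z-3\eta,\qquad \lambda_{\max}(Q_t)\le2\sqrt t+\eta.$$
By (8) there is then no collision. Hence $\mu(\mathcal N^c)\le Ce^{-ck}$.

### B. Analysis of Algorithm 2

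Suppose $\Omega\succeq z^2I$ and $Z=\Omega+G/\sqrt k$. Let $\varphi$ be the density of $G/\sqrt k$. The sample covariance of $2k$ independent $N(0,\Omega^{-1})$ vectors has law
$$p_\Omega(dS)=(\det\Omega)^ke^{-k\langle\Omega,S\rangle}\rho(dS),\qquad \rho(dS)=c_{k,m}(\det\nolimits_+S)^{k-(m+1)/2}\,dS.$$
By rotation invariance, the last step of Algorithm 2 turns a draw from $p_\Omega$ into such vectors. It thus suffices to compare the law of $S$ with $p_\Omega$.

Define the signed kernel
$$K_Z(dS,dQ)=e^{-k\langle Z,S\rangle-k\|S\|_F^2/2}F(Z+S,Q_1)\,\rho(dS)\,d\mathbb W_Q.$$
Completing the square gives
$$\varphi(Z-\Omega)\,e^{-k\langle Z,S\rangle-k\|S\|_F^2/2}=\varphi(Z+S-\Omega)\,e^{-k\langle\Omega,S\rangle}. \tag{11}$$
Let $\kappa(Z)$ be the total signed mass of $K_Z$. By (11) and the first identity in (7), $\int\varphi(Z-\Omega)\kappa(Z)\,dZ=1$ for every $\Omega\succ0$. The integrals converge absolutely because $F$ is a polynomial. Completeness of the Gaussian location family and continuity of $\kappa$ give $\kappa\equiv1$. In particular,
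$$|K_Z|\ \text{has total mass at least }1. \tag{12}$$

Let $\pi_Z$ be $|K_Z|$ normalized to a probability measure, and put $A=Z+S$. Let $\beta$ be an independent Brownian bridge with the law of $(B_t-tB_1)$, and set
$$A_t=(1-t)\Omega+tA+\beta_t.$$
We compare two measures on $(Z,S,Q,\beta)$:
$$\Pi=\mathbf 1_{\mathcal N}\,\varphi(Z-\Omega)\,dZ\,|K_Z|(dS,dQ)\,\mathbb P(d\beta),\qquad \Pi'=\varphi(Z-\Omega)\,dZ\,\pi_Z(dS,dQ)\,\mathbb P(d\beta).$$

Apply (11) and change variables from $Z$ to $A$. Under $\varphi(A-\Omega)\,dA\,\mathbb P(d\beta)$, the path $(A_t)$ is a Brownian motion started at $\Omega$. Also $F>0$ on $\mathcal N$. The second identity in (7) now shows that the $S$-marginal of $\Pi$ is exactly $p_\Omega$. Thus $\Pi$ and $\Pi'$ are both probability measures. By (12), $\Pi\ge\mathbf 1_{\mathcal N}\Pi'$, so their total variation distance is at most $\Pi'(\mathcal N^c)$.

Under $\Pi'$, (6) gives $Z\succeq zI$ with probability at least $1-Ce^{-ck}$. For such $Z$, the law of $(A,Q)$ under $\pi_Z$ is the one in Lemma 3(ii). That lemma and (6) again give $\lambda_{\min}(A_t)\ge z+t/z-3\eta$ and $\lambda_{\max}(Q_t)\le2\sqrt t+\eta$. By (8), $\Pi'(\mathcal N^c)\le Ce^{-ck}$.

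Finally, Algorithm 2 samples from $\pi_Z$ conditioned on $A\succ q_kI$. This event contains $\mathcal N$, so the conditioning adds at most $\Pi'(\mathcal N^c)$ to the error.

### C. Rescaling and running time

For (a), take $z^2=1+\varepsilon/2$ and $k=\lfloor(n-m-1)/2\rfloor$, discarding one sample if needed. Rescale the samples so that their precision matrix is $\Omega/(z\nu_{\max})$. Algorithm 1 then yields $\Omega+z\nu_{\max}G/\sqrt k$. For large $C$, its noise variance is at most the stated one, and we add independent noise to reach it.

For (b), take $z^4=(1-\varepsilon/2)^{-1}$ and $k=\lceil n/2\rceil$. Multiply the input by $z^2/\nu_{\min}$. Its mean is now at least $z^2I$ and its noise variance is at most $1/k$. Add noise to reach $1/k$, run Algorithm 2, undo the scaling, and keep $n$ vectors.

Lovász and Vempala [21] sample log-concave densities in polynomial time. We use the following case of their result. Suppose $f:\mathbb R^N\to(-\infty,\infty]$ is $1$-strongly convex and can be evaluated, and we are given a ball of radius $1/L$ on which $f\le\min f+L$. Then the density proportional to $e^{-f}$ can be sampled to total variation accuracy $\delta$ in time polynomial in $N$, $L$ and $\log(1/\delta)$.

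Both of our negative log-densities are $k$-strongly convex, in dimension $k+m(m+1)/2$. Take the ball of radius $1/(4k)$ centered at $q_l=-2+l/k$, with $A=S$ for Algorithm 1 and $S=I$ for Algorithm 2. Except with probability $Ce^{-cn}$, the input matrix is positive semidefinite with norm at most $C\nu_{\max}/\nu_{\min}$. Then $L$ is polynomial in $n$, and we take $\delta=e^{-n}$. On the exceptional event we return an arbitrary output. ∎

## VII. Analysis of Covariate Adjustment (Proofs of Theorems 2 and 4 and Corollary 2)

A Gaussian observation can be split. If $Z=P+\sigma G$ and $G'$ is an independent copy of $G$, then $Z+a\sigma G'$ and $Z-a^{-1}\sigma G'$ are independent observations of $P$. Their noise variances are $(1+a^2)\sigma^2$ and $(1+a^{-2})\sigma^2$. Theorem 1 also lets us invert a noisy matrix.

**Lemma 4.** *Let $P\in\mathbb S^m$ be unknown, with spectrum in $[1/L,L]$. For $n\ge Cm$, with constants depending only on $L$, the observation $P+LG/\sqrt n$ simulates each of the following:*

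*(i) $\lfloor cn\rfloor$ independent $N(0,P^{-1})$ vectors;*

*(ii) $P^{-1}+CG/\sqrt n$;*

*(iii) $\lfloor cn\rfloor$ independent $N(0,P)$ vectors.*

*Proof.* Part (i) is Theorem 1(b). For (ii), put $a=1/(2L)$, apply (i) to $P-aI$, and add independent $N(0,I/a)$ vectors. The resulting vectors have precision matrix
$$\big((P-aI)^{-1}+I/a\big)^{-1}=aI-a^2P^{-1}.$$
Theorem 1(a) and an affine transformation give (ii). For (iii), apply (i) to the output of (ii). ∎

### A. Proof of Theorem 2

Rescale so that $\nu_{\min}=1$, and let $\epsilon=\varepsilon/20$. With probability at least $1-Ce^{-cn}$,
$$(1-\epsilon)n\tau_{\min}I\preceq X^TX\preceq(1+\epsilon)n\tau_{\max}I.$$
Condition on such an $X$. Then $Y$ is a known invertible linear function of two independent objects. The first is the least squares estimate
$$\tilde\Gamma=\Gamma+(X^TX)^{-1/2}G_1\Sigma^{1/2}.$$
The second is a list of $n-d$ independent $N(0,\Sigma)$ residual vectors.

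(a) Apply Theorem 1(a), with parameter $\epsilon$, to all but $\lfloor\epsilon n\rfloor$ of the residuals. After adding noise, this gives $Z_\Omega$.

Put $s=(1+\epsilon)/\nu_{\min}$. From the remaining residuals, Theorem 1(a) and Lemma 4(ii) give a noisy observation of $sI-\Sigma\succeq\epsilon I$. Since $d\le cn$, Lemma 4(iii) gives a matrix $N$ with $d$ independent $N(0,sI-\Sigma)$ rows. The matrix $\tilde\Gamma+(X^TX)^{-1/2}N$ has mean $\Gamma$ and independent Gaussian columns with covariance $s(X^TX)^{-1}$. This covariance is known and is at most $\sigma_\Gamma^2I$. Adding the missing Gaussian noise gives $Z_\Gamma$, independently of $Z_\Omega$.

(b) Split $Z_\Omega$ with $a^2=\epsilon$. By Theorem 1(b), the first part gives the $n-d$ residuals.

Put $s=(1-\epsilon)/\nu_{\max}$. By Lemma 4, the second part gives a matrix $N$ with $d$ independent $N(0,\Sigma-sI)$ rows. Since $\sigma_\Gamma^2I\preceq s(X^TX)^{-1}$, we can add noise to $Z_\Gamma$ so that its columns have covariance $s(X^TX)^{-1}$. Adding $(X^TX)^{-1/2}N$ then gives $\tilde\Gamma$, and hence $Y$. ∎

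### B. Proof of Theorem 4

Whiten the design so that $\Sigma_X=I$. This can be undone at the end by multiplying by $\Sigma_X^{-1/2}$ and adding known noise. The spectrum of $\Sigma_Y$ lies between two positive constants. Divide the observations into two halves.

The responses in the second half are independent $N(0,\Sigma_Y)$ vectors. Theorem 1(a), Lemma 4(ii) and splitting give three independent copies of $\Sigma_Y+C_1G/\sqrt n$. The first copy is the second output of the theorem.

Add antisymmetric Gaussian noise to the second copy so that its $m^2$ noise entries are independent $N(0,C_1^2/n)$. Let $L$ be a large constant. From the third copy, Lemma 4(iii) gives $m$ independent $N(0,\Sigma_Y-C_1^2L^{-2}I)$ vectors. Multiply them by $L/\sqrt n$ and add them to the columns of the second copy. We have simulated
$$J=\Sigma_Y+\frac L{\sqrt n}\,\Sigma_Y^{1/2}G_3,$$
where $G_3\in\mathbb R^{m\times m}$ has independent $N(0,1)$ entries.

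Let $(X_1,Y_1)$ be the first half. Choose $L$ and then $C$ large. With probability at least $1-Ce^{-cn}$, we have $\|J\|\le2\|\Sigma_Y\|$ and $Y_1^TY_1\succeq n\Sigma_Y/4$, and hence
$$M:=J^T(Y_1^TY_1)^{-1}J\preceq(L^2/n)I.$$
Let $U_\perp$ have $m$ orthonormal columns orthogonal to those of $Y_1$, chosen as a function of $Y_1$. Set
$$U=Y_1(Y_1^TY_1)^{-1}J+U_\perp(L^2I/n-M)^{1/2}.$$
Then $Y_1^TU=J$ and $U^TU=(L^2/n)I$. On the exceptional event take $U=LU_\perp/\sqrt n$.

Gaussian conditioning gives $X_1=Y_1\Sigma_Y^{-1}\Gamma^T+N$. Here $N$ has independent $N(0,I-\Gamma\Sigma_Y^{-1}\Gamma^T)$ rows and is independent of $Y_1$ and of everything built from the second half. Outside the exceptional event,
$$X_1^TU=\Gamma+\frac L{\sqrt n}\Big(\Gamma\Sigma_Y^{-1/2}G_3+(I-\Gamma\Sigma_Y^{-1}\Gamma^T)^{1/2}G_4\Big),$$
with $G_4$ standard Gaussian and independent of $G_3$. The matrix in parentheses has independent $N(0,I)$ columns, and it is independent of the first copy. ∎

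### C. Proof of Corollary 2

If $\hat\theta$ is a nearest point to $Z$ in a closed set containing $\theta$, then
$$\|\hat\theta-\theta\|_F^2\le2\langle\hat\theta-\theta,Z-\theta\rangle. \tag{13}$$
Apply Theorem 4 to half of the data and project the first output onto $\mathcal K_\Gamma$. Inequality (13) and Gaussian concentration give the bound on $\Delta=\hat\Gamma-\Gamma$.

Given $\hat\Gamma$, the residuals $y_i-\hat\Gamma^Tx_i$ in the other half are independent centered Gaussian vectors with precision matrix $\Omega'=(\Sigma+\Delta^T\Sigma_X\Delta)^{-1}\preceq\nu_{\max}I$. Moreover,
$$\|\Omega'-\Omega\|_F\le\nu_{\max}^2\tau_{\max}\|\Delta\|_F^2.$$
Apply Theorem 1(a), project onto $\mathcal K_\Omega$, and use (13) again. ∎

## VIII. Analysis of the Sample Requirement (Proof of Theorem 3)

By adding noise, we may assume $\sigma=c\sqrt m/n$. Put $\bar\nu=(\nu_{\max}+\nu_{\min})/2$ and $h=(\nu_{\max}-\nu_{\min})/2$. Let $\Omega=\bar\nu I+hV$, where $V$ has Haar distributed eigenvectors and equally many eigenvalues $1$ and $-1$, with one zero eigenvalue if $m$ is odd. Consider the task of finding $T\in\mathbb S^m$ with $\|T\|\le1$ and $\langle T,V\rangle\ge20n$.

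Given $Z=\Omega+\sigma G$, take $T=(Z-\bar\nu I)/\|Z-\bar\nu I\|$. Note that $m\ge1/c$. For small $c$, with probability at least $0.9$,
$$\langle Z-\bar\nu I,V\rangle\ge hm/2,\qquad \|Z-\bar\nu I\|\le h+3\sigma\sqrt m\le(h+3)cm/n.$$
The task is then solved if $c$ is small enough.

Now let $T$ be any randomized function of the samples. Let $P$ project onto the orthogonal complement of their span, which has dimension $N=m-n$. Since $V-PVP=(I-P)V+PV(I-P)$, we have $|\langle T,V-PVP\rangle|\le2n$.

Given the samples and $T$, the law of $V$ is invariant under orthogonal conjugations that fix the span pointwise. Over a uniformly random such conjugation, $\langle T,PVP\rangle$ has mean at most $|\operatorname{tr}PVP|\le n$ in absolute value. By Schur orthogonality on traceless symmetric matrices, its variance is at most $N^2/(N(N+1)/2-1)\le2$. Chebyshev's inequality gives $\mathbb P(\langle T,V\rangle\ge20n)\le2/17^2$.

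The two success probabilities differ by more than $1/2$. Hence any randomized map has total variation error above $1/2$ for some $V$. ∎

## IX. Proof of Technical Lemmas

### A. Proof of Lemma 2

The function $F$ is a polynomial on $\mathbb S^m\times\mathbb H_k$, since it is a symmetric polynomial in $q$. At a generic point, put $R_l=(A-q_lI)^{-1}$. Then
$$\nabla_A\log|F|=\sum_lR_l,\qquad \Delta_A\log|\det(A-q_lI)|=-\tfrac12\big(\operatorname{tr}R_l^2+(\operatorname{tr}R_l)^2\big).$$
Therefore
$$\frac{\Delta_AF}{F}=2\sum_{j<l}\operatorname{tr}R_jR_l+\frac12\sum_l\big(\operatorname{tr}R_l^2-(\operatorname{tr}R_l)^2\big).$$
Next, $\partial_lF=-F\operatorname{tr}R_l$ and $R_j-R_l=(q_j-q_l)R_jR_l$. By (5),
$$\frac{\Delta_QF}{F}=-4\sum_{j<l}\operatorname{tr}R_jR_l-\sum_l\big(\operatorname{tr}R_l^2-(\operatorname{tr}R_l)^2\big).$$
Thus $(\Delta_A+\frac12\Delta_Q)F=0$, and $F(A_t,Q_t)$ is a square-integrable martingale started at $(\det A_0)^k$. This proves the first identity.

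If $A_0\succ0$, the martingale vanishes at the first collision, and optional stopping gives the second identity. Otherwise $\mathcal N$ is empty and both sides are zero. ∎

### B. Proof of Lemma 3

Let $q$ be the eigenvalues of $Q_1$ and put $a_*=z+1/z>2$. Put $a_0=2/z$ in case (i) and $a_0=z$ in case (ii). We may assume $3\eta<a_*-2$ and $\eta<a_*-a_0$.

**Step 1: the points $q_l$ are close to the semicircle law.** We first show that the marginal density of $Q$ with respect to $\mathbb W_Q$ is at most
$$\exp\Big(km/2+m\sum_l|q_l|\Big). \tag{14}$$

In case (i), let $\bar q$ be the average of the $q_l$, and put
$$v(Q)=\int e^{-k\langle\Omega,A\rangle}F_+(A,Q_1)\,dA,\qquad v_0=\int e^{-k\langle\Omega,A\rangle}(\det\nolimits_+A)^k\,dA.$$
Concavity of $\log\det$ gives $F_+\le\det_+(A-\bar qI)^k$. Hence $v\le e^{-k\bar q\operatorname{tr}\Omega}v_0\le e^{m\sum|q_l|}v_0$. By (10) and (7), $e^{k\|\Omega\|_F^2/2}\int v\,d\mathbb W_Q\ge v_0$. Since $\|\Omega\|_F^2\le m$, (14) follows.

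In case (ii), the measure is $\pi_Z$ from Section VI-B. As $Z\succeq I$ and $S\succ0$,
$$|\det(Z+S-q_lI)|\le(1+|q_l|)^m\det(Z+S)\le e^{m|q_l|+\operatorname{tr}S}\det Z.$$
Also $\operatorname{tr}S-\|S\|_F^2/2\le m/2$. So $|K_Z|$ is at most (14) times the probability measure $p_Z\otimes\mathbb W_Q$. The claim follows from (12), whose proof did not use this lemma.

Under $\mathbb W_Q$, the sum $\sum|q_l|$ has mean at most $k$ and is $\sqrt k$-Lipschitz in $Q_1$. Therefore (14) has $L^2$ norm at most $e^{2km}$.

Let $W_1$ be the $1$-Wasserstein distance between the empirical distribution of $q$ and the semicircle law. It is $k^{-1/2}$-Lipschitz in $Q_1$, and its mean under $\mathbb W_Q$ tends to zero. So $\mathbb W_Q(W_1>\theta)\le e^{-ck^2}$ for each fixed $\theta>0$ and large $k$. By the Cauchy–Schwarz inequality, the same bound holds, with a smaller $c$, under the measure of the lemma when $k\ge Cm$.

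**Step 2: the lower bound on $A$.** We move one eigenvalue at a time, as in the large deviation argument of [22]. The logarithmic potential $U(a)=\int\log|a-x|\,d\mu_{\rm sc}(x)$ of the semicircle law satisfies
$$U'(a)=a/2\quad(|a|\le2),\qquad U'(y+1/y)=1/y\quad(y\ge1).$$
Put $V(a)=a/z$ in case (i) and $V(a)=a^2/2-za$ in case (ii). In both cases these formulas show that $U-V$ is strictly increasing on $[a_0,a_*]$. Define
$$\zeta=(U-V)(a_*-\eta/2)-(U-V)(a_*-\eta)>0.$$

Let $\mathbb E_b$ denote the average over $b\in[a_*-\eta/2,a_*]$. For small enough $\theta$, the event $W_1\le\theta$ implies $q_k>2/z$ and
$$\frac1k\sum_l\log|a-q_l|\le U(a)+\frac\zeta4\ \ \text{for all }a,\qquad \frac1k\sum_l\mathbb E_b\log|b-q_l|\ge\mathbb E_bU(b)-\frac\zeta4. \tag{15}$$
For the first inequality, replace $\log|x|$ by the Lipschitz function $\log\max(|x|,r)$ with $r$ small. For the second, note that $x\mapsto\mathbb E_b\log|b-x|$ is uniformly continuous, and so is a uniform limit of Lipschitz functions.

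Condition on a path $Q$ with $W_1\le\theta$. All eigenvalues of $A$ then exceed $a_0$. Write the conditional density of $A$ as a constant times $\psi(A)|F(A,Q_1)|$, absorbing the indicators into $\psi$. Suppose $\psi(A)>0$, $Au=au$ for a unit vector $u$, and $a<b\le a_*$. We claim that
$$\psi\big(A+(b-a)uu^T\big)\ge\psi(A)\,e^{-k(V(b)-V(a))-m}. \tag{16}$$
Raising an eigenvalue preserves the indicators. In case (i), (16) then follows from $u^T\Omega u\le1/z$. In case (ii), $\det(A-Z)$ is multiplied by
$$1+(b-a)\,u^T(A-Z)^{-1}u\ \ge\ 1+\frac{b-a}{u^T(A-Z)u}\ \ge\ \frac{b-z}{a-z}\ \ge\ e^{z(b-a)},$$
where the last step uses $b-z\le1/z$. Together with $z(b-a)\le1$, this gives (16).

Label the eigenvalues $a_1,\dots,a_m$ of $A$ in random order. Condition also on the eigenvectors and on $a_2,\dots,a_m$. The density $g$ of $a_1$ satisfies
$$g(a)\ \propto\ \psi(A)\prod_l|a-q_l|\prod_{j\ge2}|a-a_j|.$$
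For all real $x$ and all $a\in[a_0,a_*]$, we have $\mathbb E_b\log|b-x|\ge\log|a-x|-C$. Combine this with (15) and (16). For every $a\le a_*-\eta$ with $g(a)>0$,
$$\mathbb E_b\log g(b)-\log g(a)\ge k\zeta/2-Cm\ge k\zeta/4.$$
Jensen's inequality gives $\mathbb E_b\log g(b)\le\log(2/\eta)$. Hence $g\le Ce^{-ck}$ on $[a_0,a_*-\eta]$. A union bound over the $m\le k$ eigenvalues proves the first assertion.

**Step 3: the upper bound on $Q_t$.** Put
$$\Xi=\sup_{0\le t\le1}\big(\lambda_{\max}(Q_t)-2\sqrt t\big).$$
Under $\mathbb W_Q$, $\mathbb E\,\Xi\to0$ as $k\to\infty$. Indeed, $\lambda_{\max}(Q_t)\to2\sqrt t$ on a fixed grid of spacing $h$. On each grid interval, the largest operator norm of an increment has mean at most $C\sqrt h$ by Doob's inequality. All these quantities have Gaussian fluctuations of order $k^{-1/2}$. So $\limsup\mathbb E\,\Xi\le C\sqrt h$ for every $h$.

Now condition only on a matrix $A\succeq(2+2\eta)I$. By Step 2, this covers all but probability $Ce^{-ck}$. Let $f(x)=\det(A-xI)$ and $r=2+\eta$. Define $\tilde f=f$ on $(-\infty,r]$, and continue $\log\tilde f$ along its tangent line beyond $r$. Then $\log\tilde f$ is concave and decreasing. Let $\tilde{\mathbb P}$ have density proportional to $\prod_l\tilde f(q_l)$ with respect to $\mathbb W_Q$.

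This density is a log-concave function of $Q_1$, because the trace of a concave function of a Hermitian matrix is concave. The bridge $Q_t-tQ_1$ keeps its law and remains independent of $Q_1$. By unitary invariance, $\tilde{\mathbb E}Q_1=sI$ for a real $s$. Moreover $s\le0$, because the density decreases along the direction $I$.

For a fixed bridge, $\Xi$ is convex and nondecreasing in $Q_1$. Lemma 1 therefore gives $\tilde{\mathbb E}\,\Xi\le\mathbb E\,\Xi$. Its second part transfers Gaussian concentration to $\tilde{\mathbb P}$, so
$$\tilde{\mathbb P}(\Xi>\eta/2)\le Ce^{-ck}. \tag{17}$$

It remains to compare $\tilde{\mathbb P}$ with the conditional law of $Q$ given $A$. Their unnormalized densities agree on $\{q_k\le r\}$. For $x>r$, put $\xi_j=(x-r)/(a_j-r)\le(x-r)/\eta$. Then
$$\frac{|f(x)|}{\tilde f(x)}=\prod_j|1-\xi_j|e^{\xi_j}\le e^{2m(x-r)/\eta}\le e^{m(x-2-\eta/2)^2/\eta^2}.$$
In both cases (i) and (ii), the ratio of the unnormalized densities is thus at most $e^{mD^2/\eta^2}$, where
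$$D^2=\sum_l(q_l-2-\eta/2)_+^2.$$

The function $D$ is $1$-Lipschitz in $Q_1$. By (17) its median under $\tilde{\mathbb P}$ is zero, so $\tilde{\mathbb P}(D>u)\le e^{-ku^2}$. Since $q_k>r$ implies $D>\eta/2$, for $k\ge Cm$ we obtain
$$\tilde{\mathbb E}\big[e^{mD^2/\eta^2}\mathbf 1\{q_k>r\}\big]\le Ce^{-ck}.$$
The conditional law of $Q$ is therefore within $Ce^{-ck}$ of $\tilde{\mathbb P}$ in total variation. Now (17) proves the second assertion. ∎
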